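# THE COST OF SUPERLINEAR CONVERGENCE IN APPROXIMATE JOINT DIAGONALISATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a fixed number $n$ of symmetric $m\times m$ matrices, a Jacobi sweep costs $O(m^3)$ operations. Such sweeps converge locally quadratically to a unique exact joint diagonaliser, but are observed to converge only linearly under noise. We ask whether any algorithm can do better at a similar cost. Let $n\ge3$, and consider the log-likelihood, FFDIAG/U-WEDGE or whitened orthogonal criterion. We prove that any algebraic step which reduces the error superlinearly on some open set of data yields a solver for general sparse linear systems with $m^{2-o(1)}$ nonzero entries. The overhead is that of a few matrix products. The solver is non-uniform and approximate, in the sense of border complexity. If sparse systems need essentially quadratic cost in this model, then a superlinear step needs $m^{4-o(1)}$ operations. Unconditionally, $O(m^{2+\omega})$ operations suffice, and $O(m^\omega)$ suffice for $n=2$, where $O(m^\omega)$ is the cost of a matrix product.

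**Index Terms:** Non-orthogonal joint diagonalisation (NoJD), log-likelihood function, Jacobi-type method, superlinear convergence, algebraic complexity.

## 1. INTRODUCTION

Many methods of blind source separation end with the joint diagonalisation of a set of estimated matrices. Because of estimation errors, an exact diagonaliser almost never exists, and a criterion has to select an approximate one. Common choices are the orthogonal off-norm after whitening [6], the log-likelihood function [11], and the fixed-point equations of FFDIAG [17] and U-WEDGE [14].

Shen and Hüper [12] explained why Jacobi-type methods are fast for Exact NoJD. At an exact diagonaliser the Hessian splits into $2\times2$ blocks, so one sweep squares the error. Their experiments also showed that convergence becomes linear once noise is added. The quasi-Newton method of Ablin, Cardoso and Gramfort [1] behaves in the same way. Newton's method [9] remains quadratic, but solves a linear system in about $m^2$ unknowns at each step. This leaves open whether the loss is a defect of the cheap algorithms or a property of the noisy problem.

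We address this question by a reduction that applies to all algebraic algorithms. For each of the three criteria and each fixed $n\ge3$, we prove that a superlinear step of cost $O(m^3)$ would give

- an $O(p^3)$ solver for linear matrix equations of order $p$ with any fixed number of terms, whereas the known general cubic methods stop at two terms (see [15]);
- an $N^{3/2+o(1)}$ solver for linear systems with $N$ nonzero entries in any pattern, against the long-standing bound $O(N^2)$ [8, 16].

The step need only work on one open set of data around a regular solution. This set may be arbitrarily small, and its noise level arbitrarily low. Costs are counted in exact arithmetic, and the solvers are approximate in the sense of Section 2. The reduction is unconditional, while the resulting lower bound $m^{4-o(1)}$ assumes that sparse systems are hard. The off-norm on the oblique manifold, also studied in [12], is not covered.

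The closest earlier results concern linear problems. Kyng and Zhang [10] showed that certain structured linear systems are as hard as general ones. Bafna and Vyas [2] derived quadratic hardness of sparse systems from a conjecture on computing ranks. Here the problem is nonlinear, and the algorithm need not form a linear system at all. Our main construction shows that the interaction between two groups of columns can simulate an arbitrary linear matrix equation. To pass from matrix equations to sparse systems we adapt ideas of Strassen [13], Behrend [3] and Beneš [4].

Section 2 introduces the criteria and the model of computation. Section 3 derives the reduction, which is summarised in Theorem 1. Section 4 gives the resulting lower and upper bounds.

## 2. MATHEMATICAL PRELIMINARIES

Fix $n$, and fix $\omega\le3$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. Implied constants depend only on $n$, $\omega$ and the criterion. We write $a\cdot c=\sum_i a_ic_i$, also for complex vectors, and $\mathfrak{off}(m)$ for the matrices with zero diagonal.

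Let $C=(C_1,\dots,C_n)$ be real symmetric $m\times m$ matrices, and let $X=[x_1,\dots,x_m]$ be invertible. Put
$$b_{jk}=(x_j^\top C_ix_k)_{i=1}^n,\qquad d_j=b_{jj}.$$
Thus $B=(b_{jk})=X^\top CX$ is a symmetric matrix with vector entries. We call $d_j$ the *profile* of column $j$.

A *pairwise criterion* is a rational map $u$ from $\mathbb C^n\times\mathbb C^n$ to $\mathbb C^n$, with real coefficients, such that
$$u(a,c)\cdot a=1,\qquad u(a,c)\cdot c=0,\qquad u(\lambda a,\mu c)=u(a,c)/\lambda. \tag{1}$$
Its approximate joint diagonalisers are the solutions of
$$g_{kj}(X,C):=u(d_k,d_j)\cdot b_{kj}=0,\qquad k\ne j. \tag{2}$$
Equivalently, $b_{jk}\perp W(d_j,d_k)$, where $W(a,c)=\operatorname{span}\{u(a,c),u(c,a)\}$. The planes $W$ determine $u$ through (1). Our three examples are as follows.

- **(L)** $W(a,c)=\operatorname{span}\{1/a,1/c\}$, with entrywise reciprocals. Then (2) describes the critical points of the log-likelihood function
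$$\frac12\sum_{i=1}^n\log\frac{\det\operatorname{ddiag}(X^\top C_iX)}{\det(X^\top C_iX)}.$$
Indeed, along $X(I+\Theta)$ its derivative in $\theta_{kj}$ at $\Theta=0$ is $(1/d_j)\cdot b_{kj}$.
- **(F)** $W(a,c)=\operatorname{span}\{a,c\}$. This gives the fixed points of FFDIAG and U-WEDGE.
- **(O)** $W(a,c)=\operatorname{span}\{e_1,\ a/a_1-c/c_1\}$. Up to column scaling, this gives the critical points of the off-norm under the whitening constraint $X^\top C_1X=I$.

In each case $u$ is defined whenever $a,c$ are positive and not parallel. For (L) and (F) this follows from the Cauchy–Schwarz inequality, and for (O) from $a/a_1\neq c/c_1$.

The derivative of $g(X(I+\Theta),C)$ at $\Theta=0$ is the operator $J$ on $\mathfrak{off}(m)$ given by
$$(J\Theta)_{kj}=u(d_k,d_j)\cdot(B\Theta+\Theta^\top B)_{kj}+\dot u_{kj}\cdot b_{kj}. \tag{3}$$
Here $\dot u_{kj}$ is the derivative of $u$ at $(d_k,d_j)$ in the direction $(2(B\Theta)_{kk},2(B\Theta)_{jj})$. If $B$ is diagonal, then $J$ is the identity. For (L), this is the block structure found in [12].

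A solution $X_0$ for data $C^0$ is *regular* if $u$ is defined at all pairs $(d_k,d_j)$, $k\ne j$, and $J$ is invertible. For the three examples, an essentially unique exact diagonaliser of positive definite data is regular. It continues to a regular solution under small noise.

We take $X_0$ in the oblique manifold $\mathcal{OB}(m)$ of invertible matrices with unit columns. Near $X_0$ we use the coordinates
$$Z(X)=X_0^{-1}X\,\big(\operatorname{ddiag}(X_0^{-1}X)\big)^{-1}-I,$$
which ignore column scaling. For $C$ near $C^0$, the implicit function theorem gives a solution $X^*(C)$. Its coordinates $Z^*(C)$ are analytic and semi-algebraic.

**Definition 1** *A* superlinear step *at a regular solution is a map $\Phi$ such that, for each $C$ in some neighbourhood of $C^0$,*
$$\|Z(\Phi(X,C))-Z^*(C)\|=o\big(\|Z(X)-Z^*(C)\|\big) \tag{4}$$
*as $X\to X^*(C)$ in $\mathcal{OB}(m)$. It has* cost $T$ *if it is computed by a finite computation tree with at most $T$ operations on each path. The operations are $+,-,\times,\div$ and sign tests, with arbitrary real constants. Optionally, one may also take the $j$-th real root of a monic polynomial of bounded degree.*

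Such a step may consist of many sweeps, with pivoting, extrapolation or inner iterations. It need not be differentiable.

For linear solvers we use the approximate, or border, notion of cost from algebraic complexity theory (see [5]), in the following form. A *program* $\Pi$ is a straight-line computation over $\mathbb C$ with arbitrary constants and no tests. Its output set $\Pi(y)$ has one element, or none if a division by zero occurs. If the step is allowed roots, programs are allowed them too. In that case $\Pi(y)$ is the finite set of outputs over all choices of roots.

**Definition 2** *A rational map $f$ has* approximate cost *$\underline L(f)\le T$ if, for every $\varepsilon>0$, some program with at most $T$ operations satisfies $\operatorname{dist}(f(y),\Pi(y))\le\varepsilon$ outside a set of standard Gaussian measure at most $\varepsilon$.*

The operation count is thus independent of the accuracy. Truncating a linearly convergent iteration gives no such bound.

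**Lemma 1**

*(i) If $f_t\to f$ almost everywhere and $\underline L(f_t)\le T$ for all $t$, then $\underline L(f)\le T$.*

*(ii) Let a rational map $\varphi$ and a linear map $\Lambda$ be computed exactly with $T'$ operations in total. Let $f$ have $T''$ arguments and be regular at $\varphi(z)$ for generic $z$. Then $\underline L(\Lambda\circ f\circ\varphi)\le\underline L(f)+T'+T''$.*

*(iii) Let $\Pi(y,h)$ be a program with $T$ operations. Suppose that $\operatorname{dist}(f(y),\Pi(y,h))\to0$ as $h\downarrow0$, for all $y$ in a nonempty open set of real inputs. Then $\underline L(f)\le T$.*

*Proof.* (i) Convergence almost everywhere implies convergence in Gaussian measure.

(ii) Choose programs for $f$ with $\varepsilon=2^{-t}$. By the Borel–Cantelli lemma, their errors tend to zero outside a null set. By Fubini's theorem, for almost every constant vector $\xi$, the point $\varphi(z)+\xi$ avoids this set for almost every $z$. So $\Lambda f(\varphi(z)+\xi)$ obeys the stated bound. Let $\xi\to0$ through such vectors and apply (i).

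(iii) The set $\Gamma=\{(y,h,z):h\ne0,\ z\in\Pi(y,h)\}$ is constructible by Chevalley's theorem. For two nested constructible families, the parameters at which the smaller fibre is dense in the larger form a constructible set [7, 9.5.3]. Hence the set of $y$ with $(0,f(y))\in\overline{\Gamma_y}$ is constructible. It contains a real open set, so it contains a nonempty Zariski open set.

For such $y$, the fibre $\Gamma_y$ has finitely many points over each $h$. Therefore $(0,f(y))$ lies on an irreducible curve on which $h$ is nonconstant, and all but finitely many points of this curve belong to $\Gamma_y$. The function $h$ is an open map on the curve. Consequently $\operatorname{dist}(f(y),\Pi(y,h))\to0$ as $h\to0$. Now regard $h$ as a constant of the program. ∎

## 3. DERIVATION OF THE REDUCTION

Section 3.1 shows that a superlinear step solves the Newton equation, and isolates the part of this equation that couples two groups of columns. Section 3.2 embeds matrix equations and sparse systems in that part. Each lemma records the conclusion of the argument preceding it.

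### 3.1. Analysis of the Criteria under Noise

#### 3.1.1. The Newton Equation

The data for which $X=I$ solves (2) have a rational parametrisation. Let $y$ consist of vectors $d_j$ and $s_{jk}=s_{kj}$, $j\ne k$. Define $B(y)$ by $b_{jj}=d_j$ and $b_{jk}=\pi(d_j,d_k)s_{jk}$, where
$$\pi(a,c)s=s-(u(a,c)\cdot s)\,a-(u(c,a)\cdot s)\,c \tag{5}$$
is a projection onto $W(a,c)^\perp$. Write $J(y)$ for the corresponding operator (3).

Suppose that $\Phi$ is a superlinear step of cost $T$. We first make (4) uniform in $C$. A semi-algebraic function which is $o(\eta)$ is at most $\eta^{1+1/t}$ on $(0,1/t]$, for some integer $t$. So, for each $C$ in a ball around $C^0$, there is a $t$ such that $\Phi$ reduces every error $\eta\in(0,1/t]$ to at most $\eta^{1+1/t}$.

The sets of $C$ belonging to the various $t$ are semi-algebraic and cover the ball. Hence one of them has an interior point. Move $C^0$ to this point and $X_0$ with it. Changes of coordinates are locally bi-Lipschitz, so (4) now holds uniformly near $C^0$.

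Choose a real $y^0$ with $B(y^0)=X_0^\top C^0X_0$. For $r\in\mathfrak{off}(m)$, let $B'$ have zero diagonal and entries $b'_{kj}=r_{kj}d_k+r_{jk}d_j$. Put
$$C=X_0^{-\top}\big(B(y)-hB'\big)X_0^{-1}.$$
By (1), $g(X_0,C)=-hr$. Hence $Z^*(C)=hJ(y)^{-1}r+O(h^2)$ for real $y$ near $y^0$. Since $Z(X_0)=0$, the uniform version of (4) gives, for real $r\neq0$,
$$h^{-1}Z(\Phi(X_0,C))\longrightarrow J(y)^{-1}r\qquad(h\downarrow0). \tag{6}$$
The left side costs $T+O(m^\omega)$ operations.

For fixed $(y,r)$, semi-algebraicity implies that the path through the tree is the same for all small $h>0$. There are finitely many paths, so one of them serves an open set of pairs $(y,r)$. Deleting its tests and applying Lemma 1(iii), we obtain

**Lemma 2** *If a superlinear step of cost $T$ exists at some regular solution in dimension $m$, then the rational map $(y,r)\mapsto J(y)^{-1}r$ has approximate cost at most $T+O(m^\omega)$.*

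This conclusion no longer refers to $C^0$. From here on we may use complex data, far from the region where $\Phi$ was assumed to converge.

#### 3.1.2. The Coupling between Two Groups of Columns

Divide the indices into a left group, a right group and an unused remainder. Set $s_{kj}=0$ between different groups. Then $B$ is block diagonal, with left block $P$ and right block $Q$.

Let $U$ be the left–right block of $\Theta$, and let $V$ be the transpose of its right–left block. Let $r$ vanish outside its left–right block $F$. For $k$ on the left and $j$ on the right we have $b_{kj}=0$. The corresponding rows of $J\Theta=r$ therefore read
$$u(d_k,d_j)\cdot(PU+VQ)_{kj}=F_{kj},\qquad u(d_j,d_k)\cdot(PU+VQ)_{kj}=0. \tag{7}$$
This is a closed system for $U,V$.

We may also set any further $s_{kl}$ to zero. The operator $J$ remains generically invertible, since it is the identity at $s=0$. By Lemma 1(ii), the solution of (7) obeys the cost bound of Lemma 2. Moreover, (7) involves $u$ only at left–right pairs and at pairs whose $s_{kl}$ has been retained. A second use of Lemma 1(ii) thus allows the profiles of the other pairs to coincide, provided (7) stays generically nonsingular.

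We use this freedom as follows. Split both groups into *nodes* of $2p$ indices with a common profile. A left node $\nu$ has profile $a_\nu$. The right nodes have distinct profiles $c$, which also serve as their names. For each pair of profiles $a,b$ to be joined, fix a vector $v_{ab}=v_{ba}\in W(a,b)^\perp$. Between joined nodes take
$$P_{\nu\nu'}=v_{a_\nu a_{\nu'}}\hat K_{\nu\nu'},\qquad Q_{cc'}=h\,v_{cc'}\hat M_{cc'},$$
and set all other off-diagonal entries to zero. Here $h$ is a new small parameter.

The matrices $\hat K$ and $\hat M$ must be symmetric, but this is no restriction. Given arbitrary $p\times p$ matrices $K_{\nu\nu'}$, put
$$\hat K_{\nu\nu'}=H\begin{bmatrix}K_{\nu\nu'}&0\\0&K_{\nu'\nu}^\top\end{bmatrix}H^{-1},\qquad H=\begin{bmatrix}I&I\\ \mathrm iI&-\mathrm iI\end{bmatrix}. \tag{8}$$
Since $H^\top H=2\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$, we have $\hat K_{\nu\nu'}^\top=\hat K_{\nu'\nu}$. Define $\hat M$ from matrices $M_{cc'}$ in the same way.

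After each block of $U,V,F$ is conjugated by $H$, system (7) splits into four systems, one for each $p\times p$ quarter. We give three of them zero right-hand sides, and keep the letters $U,V,F$ for the upper left quarters. With
$$\alpha(a,b;c)=u(a,c)\cdot v_{ab},\qquad\beta(a,b;c)=u(c,a)\cdot v_{ab},$$
their equations are
$$\begin{aligned}
U_{\nu c}+\sum_{\nu'}\alpha(a_\nu,a_{\nu'};c)K_{\nu\nu'}U_{\nu'c}+h\sum_{c'}\beta(c,c';a_\nu)V_{\nu c'}M_{c'c}&=F_{\nu c},\\
V_{\nu c}+\sum_{\nu'}\beta(a_\nu,a_{\nu'};c)K_{\nu\nu'}U_{\nu'c}+h\sum_{c'}\alpha(c,c';a_\nu)V_{\nu c'}M_{c'c}&=0.
\end{aligned}$$

Let $\Delta_{ab}$ and $\Delta'_{ab}$ be block diagonal, with blocks $\alpha(a,b;c)I$ and $\beta(a,b;c)I$. Let $M_a$ and $M'_a$ have zero diagonal blocks, and $(c,c')$ blocks $\alpha(c',c;a)M_{cc'}$ and $\beta(c',c;a)M_{cc'}$. Eliminating $V$ gives, for the block rows $U_\nu=(U_{\nu c})_c$,
$$U_\nu+\sum_{\nu'}K_{\nu\nu'}U_{\nu'}R_{a_\nu a_{\nu'}}=F_\nu,\qquad R_{ab}=\Delta_{ab}-h\Delta'_{ab}(I+hM_a)^{-1}M'_a. \tag{9}$$

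Now fix a left profile $a$. A passage from $a$ to a profile $b$ and back multiplies a block row on the right by $R_b:=R_{ba}R_{ab}$. Up to $O(h^2)$, the diagonal blocks of $R_b$ are $\delta_b(c)I$, and its other blocks are $-h\rho_b(c,c')M_{cc'}$, where
$$\begin{aligned}
\delta_b(c)&=\alpha(b,a;c)\,\alpha(a,b;c),\\
\rho_b(c,c')&=\alpha(b,a;c)\beta(a,b;c)\beta(c',c;a)+\beta(b,a;c)\beta(c',c;b)\alpha(a,b;c').
\end{aligned}$$
For two profiles $b,b'$, the scaled commutator
$$\Xi=h^{-1}(R_bR_{b'}-R_{b'}R_b) \tag{10}$$
therefore converges as $h\to0$. Its limit has zero diagonal blocks and off-diagonal blocks $\kappa(c,c')M_{cc'}$, with
$$\kappa(c,c')=\rho_b(c,c')\big(\delta_{b'}(c)-\delta_{b'}(c')\big)-\rho_{b'}(c,c')\big(\delta_b(c)-\delta_b(c')\big). \tag{11}$$

Write the vectors $v_{ab},v_{ab'},v_{cc'}$ in the form (5). Then $\kappa$ is a rational function of five profiles and three free vectors. We call the criterion *coupling* if this function is not identically zero.

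Let us verify this for the examples when $n\ge3$. In each of them, $W(a,\cdot)$ contains a vector $w(a)$, namely $1/a$, $a$ or $e_1$, whose product with every positive vector is positive. Consider positive, pairwise non-parallel $a,b,c$. Call them *dependent* if they are linearly dependent, in cases (F) and (O), or if their reciprocals are, in case (L).

- If they are dependent, then $W(a,b)=W(a,c)$. Hence $\alpha(a,b;c)=\beta(a,b;c)=0$.
- Otherwise, $W(a,b)\cap W(a,c)$ is the line spanned by $w(a)$. This line contains neither $u(a,c)$ nor $u(c,a)$, because each of them annihilates a positive vector. Hence $\alpha(a,b;c)$ and $\beta(a,b;c)$ are nonzero linear forms in $v_{ab}\in W(a,b)^\perp$.

Take independent positive $a,c,c'$, and put $b=a+c$ and $b'=a+c'$. In case (L), impose these relations on the reciprocals instead. The triples $\{a,b,c\}$ and $\{a,b',c'\}$ are dependent, so $\rho_b(c,c')=\delta_b(c)=\alpha(a,b';c')=0$. Formula (11) becomes
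$$\kappa(c,c')=\alpha(b',a;c)\,\beta(a,b';c)\,\beta(c',c;a)\,\alpha(b,a;c')\,\alpha(a,b;c').$$
Every factor belongs to an independent triple, so the product is not identically zero. This proves

**Lemma 3** *For every $n\ge3$, the criteria (L), (F) and (O) are coupling.*

### 3.2. Embedding of General Linear Problems

#### 3.2.1. Linear Matrix Equations

Assume that the criterion is coupling, and consider the equation in $p\times p$ matrices
$$Y+\sum_{t=1}^qA_tYA'_t=G. \tag{12}$$

Choose generic constant profiles $a,b,b',c_0,\dots,c_q$ and generic vectors $v$. Then all $\kappa(c_t,c_{t'})$ with $t\ne t'$ are nonzero. The numbers $\delta_b(c_t)$ are distinct as well, since (11) would vanish identically if $\delta_b(c)$ did not depend on $c$.

On the right, set
$$M_{c_0c_t}=A'_t/\kappa(c_0,c_t),\qquad M_{c_tc_0}=I/\kappa(c_t,c_0),\qquad t=1,\dots,q,$$
and let the other blocks vanish. Let $\lambda_t$ be the Lagrange polynomial of degree $q$ which equals one at $\delta_b(c_t)$ and zero at the other $\delta_b(c_{t'})$. Then $\lambda_t(R_b)$ tends to the projection onto block $t$. Hence
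$$\Xi\,\lambda_t(R_b)\,\Xi\longrightarrow\operatorname{diag}(A'_t,0,\dots,0)\qquad(h\to0). \tag{13}$$
The left side of (13) is a sum of at most $4(q+1)$ terms $h^{-2}\gamma R_{b_1}\cdots R_{b_l}$. Here $\gamma$ is constant, each $b_i\in\{b,b'\}$, and $4\le l\le q+4$.

On the left, take a node $o$ with profile $a$. For each $t$ and each of these terms, attach a directed cycle from $o$ to $o$ through new nodes, with successive profiles
$$a,\ b_1,\ a,\ b_2,\ \dots,\ b_l,\ a.$$
On each edge $\nu'\to\nu$ put $K_{\nu\nu'}=-I$, except on the closing edge, which carries $h^{-2}\gamma A_t$. All other $K_{\nu\nu'}$ vanish. Put $F_o=(G,0,\dots,0)$ and $F_\nu=0$ for $\nu\ne o$. There are $O(q^3)$ nodes in total, and only nodes with different profiles are joined.

We must check that (7), with all four quarters, is generically nonsingular. If every $A_t$ vanishes, the closing edges disappear. The left graph and its reverse are then acyclic, and their labels do not depend on $h$. At $h=0$, each of the four systems is therefore triangular with unit diagonal. So (7) is generically nonsingular for all small $h\ne0$, and Lemma 1(ii) applies with $O(m^2)$ additional operations.

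Eliminating the new nodes from (9) leaves
$$U_o+\sum_{t=1}^qA_tU_o\,\Xi\lambda_t(R_b)\Xi=(G,0,\dots,0).$$
By (13), the first block of $U_o$ tends to the solution of (12) whenever that equation is nonsingular. Lemma 1(i) now gives

**Lemma 4** *There is an absolute constant $\gamma_0$ with the following property. If a coupling criterion has a superlinear step of cost $T$ in dimension $m\ge\gamma_0q^3p$, then the solution of (12) has approximate cost at most $T+O(m^\omega)$.*

#### 3.2.2. Sparse Linear Systems

A *network* is an acyclic directed graph with one input and one output vertex. Each vertex holds a matrix. Each edge applies a map $Y\mapsto AYA'$, and each vertex other than the input adds what it receives.

Let $D=2^\ell$ and $p=D^\ell$. Index rows and columns by $\mathcal I=\{0,\dots,D-1\}^\ell$. We construct three kinds of linear maps on $p\times p$ matrices. Each will use $2^{O(\ell)}$ edges and matrices of order at most $2^\ell p$.

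*Entrywise products.* We first realise $Y_{xy}\mapsto\Omega_{xy}Y_{xy}$ for an arbitrary matrix $\Omega$. Obtaining independent products from one matrix product by a quadratic weight is Strassen's idea [13]. Digits keep the weights small, as in Behrend's construction [3].

Let $\zeta$ range over the roots of $\zeta^{\ell D^2}=1$. For $z\in\{0,\dots,2D-2\}^\ell$ and $x\in\mathcal I$, define
$$(A_\zeta)_{zx}=\Omega_{x,z-x}\,\zeta^{|z-x|^2}\quad\text{if }z-x\in\mathcal I,$$
and $(A_\zeta)_{zx}=0$ otherwise. Put
$$Y'_{zy}=\frac1{\ell D^2}\sum_\zeta\zeta^{-2z\cdot y}\sum_x(A_\zeta)_{zx}\,\zeta^{|y|^2+2x\cdot y}\,Y_{xy}. \tag{14}$$
In each nonzero term, the total exponent of $\zeta$ is $|z-x-y|^2<\ell D^2$. Averaging over $\zeta$ retains only $z=x+y$. Hence $Y'_{x+y,y}=\Omega_{xy}Y_{xy}$.

Let $E_{i,t}$ be the diagonal projection onto the columns with $y_i=t$. A map $Y\mapsto\sum_{t<D}A^{(t)}YE_{i,t}$ uses $D$ edges, and applies any row operation chosen according to the digit $y_i$. Each of the two entrywise multiplications by powers of $\zeta$ in (14) is a composition of $\ell$ such maps. So is the shift that moves entry $(x+y,y)$ to position $(x,y)$. After a final restriction to the rows in $\mathcal I$, we have used $O(\ell^2D^3)$ edges.

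*Permutations of the entries.* By Beneš' theorem [4], every permutation of $\{0,1\}^t$ is a product of $2t-1$ layers. Each layer exchanges some of the pairs that differ in one fixed bit. Here $t=2\ell^2$. Flipping one bit in all positions is a left or right multiplication by a permutation matrix. A layer is therefore the sum of two entrywise products, one with $Y$ and one with the flipped $Y$.

*Sparse maps.* Regard $Y$ as a vector of length $p^2$, and consider a matrix with at most $p^2$ nonzero entries acting on it. List these entries by columns, so that each nonempty column occupies a segment of positions. The product is then computed as follows.

1. Move each needed input to the start of its segment, and set the other positions to zero.
2. Copy it along the segment by taking prefix sums within segments.
3. Multiply entrywise by the listed entries, and permute the products into row order.
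4. Take prefix sums within the row segments. Move the last entry of each to its output position, and set the others to zero.

Prefix sums within segments take $2\ell^2$ rounds of the usual doubling scheme. In round $i=0,1,\dots$, each position adds the value $2^i$ places before it, if that place lies in the same segment. Thus $O(\ell^2)$ permutations and entrywise products suffice. Every entry of an edge label is a constant, or a constant times an entry of the sparse matrix.

Now fix a square sparsity pattern with at most $N$ entries. Assume that it is *admissible*, meaning that some nonsingular matrix has this pattern. Take the least $\ell$ with $p^2\ge2N$. Pad a system with this pattern by an identity block, and write it as $Y=G+\mathcal M(Y)$. The map $\mathcal M$ has at most $2N$ nonzero entries, so it has a network as above.

Add an identity edge from the output to the input, and pad all matrices by zeros to a common order. With matrix units $\mathsf E_{\nu\nu'}$ indexed by the vertices, consider
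$$\hat Y=\mathsf E_{\mathrm{in},\mathrm{in}}\otimes G+\sum_{e:\,\nu'\to\nu}(\mathsf E_{\nu\nu'}\otimes A_e)\,\hat Y\,(\mathsf E_{\nu'\nu}\otimes A'_e). \tag{15}$$
The right side is always block diagonal, and its diagonal blocks state the network equations. So the solutions of (15) correspond bijectively to those of $Y=G+\mathcal M(Y)$. Since $\ell=O(\sqrt{\log N})$ and $p\le2^{2\ell}\sqrt{2N}$, we obtain

**Lemma 5** *A system with an admissible pattern of at most $N$ entries is equivalent to an equation (12) with $2^{O(\sqrt{\log N})}$ terms and order $\sqrt N\,2^{O(\sqrt{\log N})}$. Each coefficient entry costs $O(1)$ operations, and the solution of the system appears among the entries of the unknown matrix.*

### 3.3. The Main Result

Lemmas 3, 4 and 5, combined through Lemma 1(ii), give the reduction.

**Theorem 1** *Fix $n\ge3$ and a coupling criterion, for instance (L), (F) or (O). Suppose that a superlinear step of cost $T$ exists at some regular solution in dimension $m$. Then, for absolute constants $\gamma_0,\gamma_1$, both of the following problems have approximate cost at most $T+O(m^\omega)$:*

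*(a) solving the $q$-term matrix equation (12) of order $p$, whenever $\gamma_0q^3p\le m$;*

*(b) solving linear systems with any given admissible pattern of at most $N$ entries, whenever $N\ge2$ and $\sqrt N\,2^{\gamma_1\sqrt{\log N}}\le m$.*

*The programs use roots only if the step does.*

In particular, steps of cost $O(m^3)$ in all dimensions would give approximate cost $O(p^3)$ in (a) for fixed $q$, and $N^{3/2+o(1)}$ in (b).

## 4. CONSEQUENCES FOR JOINT DIAGONALISATION ALGORITHMS

To state a lower bound we need a hypothesis on sparse systems, for programs with the same operations as the step.

**(H)** *For every $\varepsilon>0$ and all large $N$, some admissible pattern with at most $N$ entries has approximate cost at least $N^{2-\varepsilon}$.*

This says that the exponent of the conjugate gradient and Wiedemann algorithms [8, 16] is optimal. It is unproved. It is an analogue of the quadratic hardness in [2], but we do not derive it from the conjecture made there, because our model is non-uniform and approximate.

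Taking $N=\lfloor m^{2-\varepsilon}\rfloor$ in Theorem 1(b), and using $\omega\le3$, we get

**Corollary 1** *Assume (H). For fixed $n\ge3$ and any coupling criterion, every superlinear step, at every regular solution, costs at least $m^{4-o(1)}$.*

For comparison, consider the Newton update $X\leftarrow X(I+\Theta)$ with $J\Theta=-g$. Near a regular solution, $\|g\|$ is comparable to the error, and its new value is $O(\|g\|^2)$. By (3), a product with $J$ or $J^\top$ costs $O(m^\omega)$. Conjugate gradients on the normal equations find $\Theta$ exactly within $m(m-1)$ iterations.

If $J$ is the identity at the solution, the choice $\Theta=-g$ already gives a new residual $g-Jg+O(\|g\|^2)=O(\|g\|^2)$. This happens in the exact case. It also happens whenever the plane $W$ is constant. Indeed, $u$ and $\dot u$ then lie in $W$, so they annihilate all off-diagonal $b_{kl}$ in (3). For $n=2$ the plane is necessarily constant. Hence we have

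**Theorem 2** *For fixed $n$, every pairwise criterion has a quadratically convergent step of cost $O(m^{2+\omega})$ at each regular solution. If $W$ is constant, and in particular if $n=2$, cost $O(m^\omega)$ suffices.*

Under (H), the exponent for the three criteria therefore jumps from at most $\omega$ for two matrices to a value between $4$ and $2+\omega$ for three. These bounds meet if $\omega$ can be taken arbitrarily close to $2$.

Finally, we return to the experiments of [12]. Under (H), a superlinear step for the log-likelihood function needs at least $m^{1-o(1)}$ sweeps of cost $O(m^3)$. This holds for any pivot order, subproblem solver or extrapolation allowed by Definition 1. To exclude a bounded number of sweeps, it is enough that (H) holds with some exponent above $3/2$ in place of $2$.

The bound concerns the total work needed to turn an error $\eta$ into $o(\eta)$. A method with memory may spread this work over many cheap iterations. The bound also leaves room for fast linear convergence, which may be sufficient at statistical accuracy.
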